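\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}

\title{When is the solution space of model d-k-CSP\\ a completely random set?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of an instance of model d-k-CSP can be seen from its solutions alone. Let the scope length be $k=bn$ with $0<b<1$, let the domain size satisfy $\ln d\le n$, and let $r$ be the normalized constraint density. For $r<1-b$ the solution space determines the instance with high probability. For $1-b<r<1-b/2$ it determines all constraint scopes but not the tables of compatible tuples. For $1-b/2<r<1$ it is exponentially large, yet within total variation distance $o(1)$ of a set containing each assignment independently with the same probability. The last transition is located to within two constraints. Stated through the expected number of solutions, the results extend to sublinear $k\to\infty$ when $k\ln d$ exceeds a sufficiently large multiple of $\ln n$.
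\end{abstract}

\section{Introduction}

The solutions of a random constraint satisfaction problem (CSP) form a random subset of the space of assignments. Statistical physics describes this subset through its clusters, and relates their appearance and their weights to the behavior of algorithms \cite{krzakala}. Rigorous results have mostly come from counting pairs of solutions at each distance \cite{mmz,acr}.

Model d-k-CSP was introduced by Fan, Shen and Xu \cite{fan} as a generalization of model RB \cite{xuli}. Its domain size $d$ and scope length $k$ may grow with the number $n$ of variables, and its satisfiability transition is at normalized density $r=1$. Following work on model RB \cite{xzlg}, Xu, Gong and Zhou \cite{xgz} showed that for $k\to\infty$ and $1/2<r<1$ there are exponentially many well-separated cluster-regions. From numerical estimates of marginals they argued that the clusters are widely distributed, and they proposed this structure as the cause of hardness.

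The most widely distributed set is one that contains every assignment independently with the same probability. Such a set carries no trace of any constraint. This suggests a question. \emph{Can an exponentially large solution space be a set of this kind? If it is not, how much of the instance can be read from it?}

Earlier comparisons with independent sets of points concern particular statistics or boundedly many points. For K-SAT with logarithmic clause length, Zhao \cite{zhao} proved that at high density the typical nearest-neighbor distance is that of a random code, and that the few solutions in the critical window are about $n/2$ apart. Work on the universality of the random energy model concerns Poisson limits for the energy levels in a narrow window \cite{bm,bgk}. On the side of recovery, Feng \emph{et al.} \cite{feng} learn random $k$-CNF formulas with constant $k$ from sampled solutions. Closest to our question is the problem of He and Nadimpalli \cite{hn}: distinguish uniform Boolean samples from samples satisfying \emph{one} unknown constraint on $k$ variables. Beretta, Harms and Koch \cite{bhk} found its sample complexity up to a constant factor. It is $\sqrt{2^k\ln\binom nk}+\ln\binom nk$.

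In this article we answer the question for $k\to\infty$ with $k/n$ bounded away from $1$, $\ln d\le n$, and $k\ln d$ at least a large constant times $\ln n$. Let $p$ be the fraction of forbidden tuples, let $\theta=1/(1-p)$, and let $N\ge1$ be the expected number of solutions. The answer changes at
\begin{equation}\label{eq:Nstar}
N_*=\left(\frac{2d^k\ln\binom nk}{\theta\ln\theta-\theta+1}\right)^{1/2}.
\end{equation}
If $N\le(1-\epsilon)N_*$, no test distinguishes the entire solution space from a completely random set, and not one scope can be found. If $N\ge(1+\epsilon)N_*$, all scopes can be found exactly. The tables become recoverable at a second transition, near $d^k\ln d^k$ solutions. For $k=bn$ the transitions are at $r=1-b/2$ and $r=1-b$. The same theorems hold for a random sample of the solutions with expected size $N$. For a single random constraint they thus give a sharp constant at the scale found in \cite{bhk}. The main point is that the threshold stays the same for any number of constraints, even when all solutions are observed. To our knowledge the completely random phase has not been identified before.

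Sec.~\ref{sec:model} fixes notation and Sec.~\ref{sec:method} outlines the method. Collisions between solutions are counted in Sec.~\ref{sec:coll}. The three theorems are proved in Secs.~\ref{sec:random}, \ref{sec:scopes} and \ref{sec:tables} and are collected in Sec.~\ref{sec:phases}. Sec.~\ref{sec:special} treats $k=n$ and draws a consequence for hardness.

\section{Model d-k-CSP and definitions}\label{sec:model}

The variables form the set $V=\{1,\dots,n\}$ and take values in a domain $D$ of size $d\ge2$. Fix $0<p<1$. An instance has $t\ge1$ independent constraints $C_j=(K_j,R_j)$. The \emph{scope} $K_j$ is a uniformly random $k$-subset of $V$. The \emph{table} $R_j$ is a uniformly random subset of $D^{K_j}$ of size $q=(1-p)d^k$, which is taken to be an integer. An assignment, or \emph{point}, $\sigma\in D^n$ is a solution if $\sigma|_{K_j}\in R_j$ for all $j$. We write
\[
\theta=\frac1{1-p},\qquad r=\frac{t\ln\theta}{n\ln d},\qquad H=\ln\binom nk,\qquad \varphi(x)=x\ln x-x+1,\qquad h=\varphi(\theta).
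\]
Thus $N_*^2=2d^kH/h$. Except in Sec.~\ref{sec:special}, we fix $0<\bar b<1$ and assume
\begin{equation}\label{eq:A}
k\to\infty,\qquad k\le\bar bn,\qquad \ln d\le n,\qquad k\ln d\ge C_0\ln n,
\end{equation}
where $C_0$ is a sufficiently large constant depending only on $p$ and $\bar b$. Then $H\le n$ and $H/\ln n\to\infty$. The last condition in (\ref{eq:A}) is automatic in Cases B and D of \cite{xgz}, where $k=bn$. It is a restriction in Cases A and C, where $k=o(n)$. Model RB has constant $k$ and is not covered.

The \emph{$\rho$-thinning} of a set keeps each element independently with probability $\rho$. Let $S$ be the $\rho$-thinning of the solution space, where $0<\rho\le1$ may depend on $n$. The main case is $\rho=1$. The expected size of $S$ is
\[
N=\rho d^n\theta^{-t}=\rho d^{(1-r)n}.
\]
We always assume $N\ge1$, so $t=O(n^2)$. The \emph{completely random set} $\cB_N$ is the $(N/d^n)$-thinning of $D^n$. A \emph{procedure} sees $S$ and the parameters, may be randomized, and has unlimited time. We write $\TV$ for the total variation distance between laws, and ``w.h.p.'' for probability $1-o(1)$. The constant $0<\epsilon<1$ is arbitrary.

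A quantity is \emph{negligible}, written $\negl$, if for large $n$ it is at most $n^Cd^{-ck}+n^{-\omega(1)}$, with $C,c>0$ depending only on $p$ and $\bar b$. Negligibility is preserved by sums, square roots and multiplication by fixed powers of $n$. Only finitely many pairs $(C,c)$ occur below, and $C_0$ is chosen so that all these quantities tend to $0$. Note that $e^{-\Omega(H)}$ is negligible.

Besides Chernoff bounds, we use two published results.
\begin{itemize}
\item[(T1)] For $m$ fixed tuples, the indicators of membership in a random table are within total variation distance $4m/d^k$ of independent Bernoulli$(1/\theta)$ variables \cite[Theorem 4]{df}.
\item[(T2)] Suppose each event $I_\sigma$ says that a given subset of a family of independent bits consists of ones. Then
\[
\prod_\sigma(1-\PP(I_\sigma))\le\PP(\text{no $I_\sigma$ occurs})\le\exp\Big(-\sum_\sigma\PP(I_\sigma)+\Delta\Big),
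\]
where $\Delta$ sums $\PP(I_\sigma\cap I_\tau)$ over the pairs $\sigma\ne\tau$ that share a bit (the Harris and Janson inequalities \cite[Chapter 8]{as}).
\end{itemize}

\section{Method to compare the solution space with a random set}\label{sec:method}

Two distinct points \emph{collide} on $K\subseteq V$ if they agree on $K$. Counting collisions is the classical test of uniformity \cite{gr}, and it explains (\ref{eq:Nstar}). In $\cB_N$ a $k$-set carries about $\mu=N^2/(2d^k)$ collisions. Two points colliding on a scope read the same table entry, so a scope carries about $\theta\mu$ collisions of $S$. A Poisson variable of mean $\mu$ reaches $\theta\mu$ with probability about $e^{-\mu h}$, and there are $e^H$ candidate sets. The scopes should therefore stand out when $\mu h>H$, that is, when $N>N_*$.

Below $N_*$ every other test has to be excluded too. The probability that $S$ equals a given set is difficult to compute, because all other assignments must be absent. We avoid this computation by a hybrid argument, as in cryptography \cite{gm}: the constraints are replaced by coin tosses, one block at a time. A block has at most $J$ constraints, where
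\[
J=\lceil\ln\ln n\rceil,\qquad \Lambda=\theta^J,\qquad s=1/\Lambda .
\]
In each step we condition on the set $A$ to which the block is applied. This set is $\Lambda\to\infty$ times larger than the output, and for that reason the conditioning loses nothing in the constant. Given $A$ we use a truncated second moment, a standard tool for all-or-nothing transitions \cite{rxz}.

The work is thus divided as follows.
\begin{itemize}
\item We show that the collisions of $A$ on the scopes form a matching, and we bound their number.
\item We write the likelihood ratio of a block as a product over this matching. Its second moment then counts the cycles in a union of two matchings.
\end{itemize}

\section{The number of collisions}\label{sec:coll}

\subsection{Overlaps of scopes}

The \emph{distance} $|K\setminus K'|$ is a metric on $k$-sets. Put $g(\delta)=\delta\big(1+2\ln(e/\delta)/\ln(1/\bar b)\big)$, which tends to $0$ with $\delta$.

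\begin{lemma}\label{lem:ball}
For $0<\delta\le1$, at most $e^{g(\delta)H}$ $k$-sets lie within distance $\delta k$ of a given one.
\end{lemma}

\begin{proof}
Choosing the deleted and the added elements gives at most $(e/\delta)^{\delta k}(en/(\delta k))^{\delta k}$ sets. Now use $H\ge k\ln(n/k)\ge k\ln(1/\bar b)$.
\end{proof}

Fix $0<\kappa<1$ with $g(\kappa)\le1/2$. Scopes are \emph{separated} if their pairwise distances exceed $\kappa k$. By Lemma~\ref{lem:ball}, $O(n^2)$ random scopes are separated outside probability $O(n^4e^{-H/2})$.

Let $T$ be the largest integer with $d^n\theta^{-T}\ge N$. Then $t\le T=O(n^2)$. Extend the list of scopes to $K_1,\dots,K_T$ by independent random $k$-sets, and let $e(U)$ count the $j\le T$ with $K_j\subseteq U$. Let $U$ contain each variable independently with probability $1/d$. This is the law of the set on which two uniform points agree. Define
\[
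\Gamma=\E_U\big[\theta^{e(U)};\ e(U)\ge2,\ U\ne V\big].
\]

\begin{lemma}\label{lem:gamma}
Let $\beta\in\{1/2,1\}$ and $N\le n^3d^{\beta k}$. Outside an event of negligible probability,
\[
\Gamma\le\negl\cdot\big(d^{-k}+d^{-(1-\beta)k}/N\big),
\]
and every variable lies in at least $ck\ln d$ of the $T$ scopes, where $c=c(p,\bar b)>0$.
\end{lemma}

\begin{proof}
For a fixed $U$ of size $u$, the variable $e(U)$ is binomial with parameters $T$ and $f=\binom uk/\binom nk\le(u/n)^k$. Also
\begin{equation}\label{eq:T}
(1-\beta\bar b-o(1))\,n\ln d\le T\ln\theta\le n\ln d .
\end{equation}
Fix $0<\eta<1/e$ with $(1+\kappa)(1-3\sqrt\eta-\theta\eta/\ln\theta)\ge1+\kappa/2$. We split $\Gamma$ into three ranges.

(1) Let $u\le nd^{-\eta}$. Then $Tf\le1$, and the mean over the scopes of $\theta^{e(U)}\one[e(U)\ge2]$ is at most $(\theta Tf)^2e^{\theta Tf}=O(T^2f^2)$. For independent random $k$-sets $K,K'$,
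\[
\E_Uf^2=\E\,d^{-|K\cup K'|}\le d^{-k}\big(d^{-\kappa k}+e^{-H/2}\big).
\]
So this range has mean $\negl\cdot d^{-k}$.

(2) Let $u>nd^{-\eta}$ and $(u/n)^{k-1}\le\eta$. The mean of $\theta^{e(U)}$ is at most $e^{\theta Tf}\le d^{\theta\eta u/\ln\theta}$. With $y=n/u<d^\eta$,
\[
\frac1u\ln\binom nu\le\ln y+(y-1)\ln\frac y{y-1}\le\ln y+\min\{1,\sqrt{y-1}\}\le\ln y+\sqrt{2\ln y}\le3\sqrt\eta\,\ln d .
\]
For separated scopes, $e(U)\ge2$ forces $u\ge(1+\kappa)k$. Each $U$ has probability at most $d^{-u}$, so the terms with such $u$ have total mean at most $nd^{-(1+\kappa/2)k}$. By Markov's inequality, ranges (1) and (2) contribute $\negl\cdot d^{-k}$ outside negligible probability.

(3) In the remaining range $x=n-u$ satisfies $1\le x\le2\ln(1/\eta)\,n/k$. For all such $x$,
\[
n(1-f)\ge k\qquad\text{and}\qquad n(1-f)\ge n(1-e^{-kx/n})\ge c_1kx,
\]
with $c_1=c_1(\eta)>0$. Hence $T-e(U)$ is binomial with mean $\Omega(xk\ln d)$. Apply a Chernoff bound and a union bound over the at most $n^x$ sets for each $x$. Outside negligible probability, all these sets satisfy $T-e(U)\ge(1-\frac{1-\bar b}8)T(1-f)$. Since $1-\beta\bar b\ge1-\beta+(1-\bar b)/2$, Eqn.~(\ref{eq:T}) gives
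\[
\theta^{-(T-e(U))}\le d^{-(1-\beta+(1-\bar b)/4)\,n(1-f)}\le d^{-(1-\beta)k-c_2kx},\qquad c_2=c_1(1-\bar b)/4 .
\]
The case $x=1$ is the claim on variables. As $\theta^Td^{-n}\le1/N$, this range contributes at most
$N^{-1}d^{-(1-\beta)k}\sum_{x\ge1}(nd^{1-c_2k})^x$, and the sum is negligible.
\end{proof}

\subsection{Collisions on the scopes}

For the rest of this section let $N\le2N_*$ and $0\le j\le t$. Let $A$ be a thinning of the solution space of $C_1,\dots,C_j$ with expected size $N_A\le\Lambda N$. In particular $N_A\le nd^{k/2}$ for large $n$.

Any $m$ distinct tuples all lie in a random table with probability at most $\theta^{-m}$. So for every set $X$ of points, given the scopes,
\begin{equation}\label{eq:corr}
\PP(X\subseteq A)\le(N_A/d^n)^{|X|}\,\theta^{c(X)} .
\end{equation}
Here $c(X)$ counts the collisions of $X$ on $K_1,\dots,K_j$, a collision being an unordered pair together with the index of a scope on which it collides. Let $\cE$ be the event that each point of $A$ belongs to at most one collision of $A$ on all the scopes $K_1,\dots,K_t$. If $X\subseteq A$ and $\cE$ holds, then $c(X)\le|X|/2$. Therefore
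\begin{equation}\label{eq:spread}
\PP(X\subseteq A,\ \cE)\le\big(\sqrt\theta\,N_A/d^n\big)^{|X|}.
\end{equation}

\begin{lemma}\label{lem:matching}
The event $\cE$ fails with negligible probability.
\end{lemma}

\begin{proof}
Fix scopes satisfying Lemma~\ref{lem:gamma} with $\beta=1/2$. By (\ref{eq:corr}), the expected number of pairs in $A$ that collide on two or more scopes is at most $N_A^2\Gamma\le\Lambda^2N^2\Gamma=\negl$. If there is no such pair and $\cE$ fails, some point of $A$ collides with two others, and these three points have $c(X)\le3$. The expected number of such triples is at most $\theta^3N_A^3t^2d^{-2k}=\negl$.
\end{proof}

\subsection{Collisions on an arbitrary set of variables}

Let $Y_K(A)$ be the number of tuples in $D^K$ that are the restriction of at least two points of $A$.

\begin{lemma}\label{lem:tail}
Fix separated scopes and a $k$-set $K$. Let $a=\min_{i\le j}|K\setminus K_i|$, with $a=\infty$ if $j=0$. If
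\[
\max\Big\{1,\ \frac{N_A^2}{2d^k}\big(1+(\theta-1)d^{-a}\big)\Big\}\le\nu\le z\le n^2,
\]
then $\PP(Y_K(A)\ge z,\ \cE)\le4e^{-\nu\varphi(z/\nu)}$ for large $n$.
\end{lemma}

\begin{proof}
Let $y=\lceil z\rceil-\lceil\nu\rceil$. The falling factorial $(Y_K)_y$ is at most $2^{-y}$ times the number of sequences $(\sigma_1,\tau_1,\dots,\sigma_y,\tau_y)$ of distinct points of $A$ with $\sigma_i|_K=\tau_i|_K$. Let $c_i$ count the collisions on $K_1,\dots,K_j$ that are created when the $i$th pair is added to the earlier ones. On $\cE$ we have $c_i\le2$. By (\ref{eq:corr}),
\[
\E[(Y_K)_y;\cE]\le\Big(\frac{N_A^2}{2d^k}\Big)^y\,\E'\prod_{i\le y}\theta^{\min(2,c_i)},
\]
where under $\E'$ the pairs are independent and uniform among the pairs agreeing on $K$.

Expose the pairs in order. The new pair agrees on the scope nearest to $K$ with probability $d^{-a}$. Every other scope is at distance at least $\kappa k/2$ from $K$. Each new point is uniform on $D^n$. So the probability of any other new collision is at most $td^{-\kappa k/2}+4ytd^{-k}$. Each factor thus has conditional mean at most $1+(\theta-1)d^{-a}+\negl$, and $\E[(Y_K)_y;\cE]\le2\nu^y$.

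If $Y_K\ge z$, then
\[
\ln\frac{(Y_K)_y}{\nu^y}\ge\sum_{i=\lceil\nu\rceil+1}^{\lceil z\rceil}\ln\frac i\nu\ge\int_\nu^z\ln\frac x\nu\,dx-\ln2=\nu\varphi(z/\nu)-\ln2 .
\]
Markov's inequality finishes the proof.
\end{proof}

\section{The completely random phase}\label{sec:random}

\begin{theorem}\label{thm:random}
Assume (\ref{eq:A}) and $1\le N\le(1-\epsilon)N_*$. Then $\TV(S,\cB_N)\to0$. Moreover, for every procedure that outputs a $k$-set, the output is one of the scopes with probability $o(1)$.
\end{theorem}

Let $S_j$ be the $(\rho\theta^{j-t})$-thinning of the solution space of $C_1,\dots,C_j$. Each $S_j$ has expected size $N$, with $S_0=\cB_N$ and $S_t=S$. Divide the constraints into consecutive blocks. The first has between $1$ and $J$ constraints, and the others have exactly $J$.

\begin{proposition}\label{prop:block}
Under the assumptions of Theorem~\ref{thm:random}, let $C_{j+1},\dots,C_{j+\ell}$ be a block. The total variation distance between $(C_1,\dots,C_j,S_j)$ and $(C_1,\dots,C_j,S_{j+\ell})$ is negligible, uniformly over the blocks.
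\end{proposition}

The next three subsections prove the proposition, and the fourth deduces the theorem.

\subsection{The likelihood ratio of one block}

Let $A$ be the $(\Lambda\rho\theta^{j-t})$-thinning of the solution space of $C_1,\dots,C_j$, so that $N_A=\Lambda N$. The thinning probability is at most $1$: either $j\le t-J$, or $j=0$ and it equals $\Lambda N/d^n$. Then $S_j$ is the $s$-thinning of $A$. The set $S_{j+\ell}$ is obtained from $A$ by imposing the block and taking a $\theta^{\ell-J}$-thinning. We condition on $C_1,\dots,C_j$ and $A$, and compare these two operations.

Write $\bL=(L_1,\dots,L_\ell)$ for the scopes of the block, which are independent of $A$. Given $A$ and $\bL$, each table is read in at most $|A|$ entries. By (T1) we may replace the tables of the block by tables with independent Bernoulli$(1/\theta)$ entries. The expected cost is at most $4JN_A/d^k=\negl$, and we make this replacement.

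Let $Q$ be the law of the $s$-thinning of $A$. For $\sigma\in A$ put
\[
\xi_\sigma=\frac{\one[\sigma\text{ is kept}]-s}{\sqrt{s(1-s)}},\qquad \gamma=\frac{(\theta-1)s}{1-s}=o(1).
\]
Let $G_L$ be the set of pairs in $A$ that collide on $L$, and put
\[
w_L=\prod_{\{\sigma,\tau\}\in G_L}(1+\gamma\xi_\sigma\xi_\tau).
\]
Call $\bL$ \emph{simple} if each point of $A$ belongs to at most one collision on $L_1,\dots,L_\ell$. For simple $\bL$, each point survives with probability $s$. A colliding pair survives together with probability $\theta s^2$, so $\E\xi_\sigma\xi_\tau=\gamma$. The different pairs and the unpaired points read disjoint table entries and are independent. Hence, given a simple $\bL$, the law of $S_{j+\ell}$ has density $w_{\bL}=\prod_iw_{L_i}$ with respect to $Q$.

\subsection{Good blocks}

Put $m=(1-\epsilon)\Lambda^2H/h$ and $M=e^{(1-\epsilon/2)H}$. Let $W\subseteq A$ be the set of points covered by $G_{L_1},\dots,G_{L_\ell}$. For a $k$-set $L'$, let $\chi(L')$ be the largest number of disjoint pairs in $W$ that collide on $L'$. Averaging over a uniform $L'$, define
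\[
\Phi=\E_{L'}\min\{M,2^{\chi(L')}\}\ge1 .
\]
We prove three statements.

\medskip
(1) \emph{Outside negligible probability, $\bL$ is simple and $|G_{L_i}|\le m$ for all $i$.}

On $\cE$ the block is simple and $|G_{L_i}|=Y_{L_i}(A)$. For separated scopes, Lemma~\ref{lem:tail} applies to $K=L_i$ with $a>\kappa k$, $z=m$ and $\nu=(1-\epsilon+o(1))m$. It gives probability $e^{-\Omega(H)}$. Now use Lemma~\ref{lem:matching}.

\medskip
(2) \emph{The expectation $\E[\Phi-1;\cE]$ is negligible.}

Fix all scopes and $L'$, and let $a=\min_i|L'\setminus L_i|$. The number $2^{\chi(L')}$ is at most the number of matchings $F$ of pairs in $W$ colliding on $L'$, the empty matching included. Add to $F$ the pairs of $\bigcup_iG_{L_i}$ that touch it. On $\cE$ the result is a vertex-disjoint union of alternating paths and cycles, where a doubled pair counts as a cycle. Each path begins and ends with an added pair.

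Give a possible component on a point set $X\subseteq D^n$ the weight $(\sqrt\theta N_A/d^n)^{|X|}$. By (\ref{eq:spread}),
\[
\E[2^{\chi(L')}-1;\cE]\le\exp(\text{total weight of all possible components})-1 .
\]
Let $B=J\theta N_A^2d^{-k}=O(J\Lambda^2H)$, which is at most $n^2$. Along a path, each point has at most $d^{n-k}$ choices given the previous point and the set on which they collide. So the paths with $i\ge1$ pairs from $F$ have total weight at most $B^{i+1}d^{-ki}$. Ignoring one pair, the cycles with $i\ge2$ pairs from $F$ have total weight at most $B^id^{-k(i-1)}$. The doubled pairs have total weight at most $Bd^{-a}$. Therefore
\begin{equation}\label{eq:chi}
\E[2^{\chi(L')}-1;\cE]\le\exp(Bd^{-a}+\negl)-1 .
\end{equation}

Choose $0<\delta<\kappa$ with $g(\delta)\le\epsilon/4$, and average over $L'$ using Lemma~\ref{lem:ball}.
\begin{itemize}
\item If $a>\kappa k$, the bound (\ref{eq:chi}) is negligible.
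\item The case $\delta k<a\le\kappa k$ has probability at most $Je^{-H/2}$. Here (\ref{eq:chi}) is at most $e^{o(H)}$, because $J\Lambda^2$ is polylogarithmic in $n$ and $d^{\delta k}\ge n^{\delta C_0}$.
\item The case $a\le\delta k$ has probability at most $Je^{-(1-\epsilon/4)H}$. Here we use the bound $M$ and obtain $Je^{-\epsilon H/4}$.
\end{itemize}
This proves (2).

\medskip
Call $\bL$ \emph{good} for $A$ if it is simple, $|G_{L_i}|\le m$ for all $i$, and $\Phi\le1+\zeta$. By (1), (2), Lemma~\ref{lem:matching} and Markov's inequality, there is a negligible $\zeta$ such that $\bL$ is good outside negligible probability.

\medskip
(3) \emph{If $\bL$ is good, then under the law $w_{\bL}Q$ the event $w_{L_i}>M$ has probability $e^{-\Omega(H)}$.}

One factor $w=1+\gamma\xi_\sigma\xi_\tau$ equals $\theta$, $1-\gamma$ or $1+O(s^2)$ when two, one or none of its points are kept. These cases have $Q$-probabilities $s^2$, $O(s)$ and $O(1)$. Since $\E_Qw=1$, for $0<\alpha<1$ we have
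\begin{align*}
\E_Qw^{1+\alpha}&=1+\E_Q\big[w^{1+\alpha}-1-(1+\alpha)(w-1)\big]\\
&=1+s^2\big(\theta^{1+\alpha}-1-(1+\alpha)(\theta-1)\big)+O(s^3)
=1+s^2\big(\alpha h+O(\alpha^2+s)\big).
\end{align*}
There are at most $m$ independent factors, and $ms^2h=(1-\epsilon)H$. The probability in (3) is thus at most
\[
M^{-\alpha}\,\E_Qw_{L_i}^{1+\alpha}\le\exp\big(-H(\alpha\epsilon/2-O(\alpha^2+s))\big).
\]
A small fixed $\alpha$ proves (3).

\subsection{The second moment}

For fixed $A$ define
\[
v_{\bL}=\one[\bL\text{ is good}]\prod_iw_{L_i}\one[w_{L_i}\le M],\qquad v=\E_{\bL}v_{\bL}.
\]
The density of $S_{j+\ell}$ given $A$ is at least $v$. By the previous subsection, the missing mass $\iota_A=1-\E_Qv$ has negligible mean over $A$.

Let $\bL$ and $\bL'$ be good, and define $W$ and $\chi$ from $\bL$. Let $I$ be the set of $i$ with $2^{\chi(L'_i)}\le M$. Then
\[
\E_Q[v_{\bL}v_{\bL'}]\le M^{\ell-|I|}\,\E_Q\Big[w_{\bL}\prod_{i\in I}w_{L'_i}\Big].
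\]
The product on the right runs over the edges of two matchings, so each point occurs in at most two factors. Expand it. Under $Q$ the $\xi_\sigma$ are independent with mean $0$ and variance $1$, so only unions of cycles contribute. The expectation is therefore $\prod_Z(1+\gamma^{|Z|})$, taken over the cycles $Z$ in the union of the two matchings, doubled pairs included.

Each cycle contains a pair of some $G_{L'_i}$, $i\in I$, with both points in $W$, and different cycles are disjoint. So there are at most $\sum_{i\in I}\chi(L'_i)$ cycles. As $0<\gamma\le1$,
\[
\E_Q[v_{\bL}v_{\bL'}]\le\prod_{i\le\ell}\min\{M,2^{\chi(L'_i)}\}.
\]
This also holds when $\bL'$ is not good, because the left side then vanishes. The $L'_i$ are independent, so the average of the right side is $\Phi^\ell\le(1+\zeta)^J$. Hence
\[
\E_Q(v-1)^2\le(1+\zeta)^J-1+2\iota_A .
\]
Given $A$, the total variation distance between $S_{j+\ell}$ and $S_j$ is at most $\E_Q(1-v)_+\le(\E_Q(v-1)^2)^{1/2}$. By Jensen's inequality its mean is negligible. This proves Proposition~\ref{prop:block}. \qed

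\subsection{Proof of Theorem~\ref{thm:random}}

Summing Proposition~\ref{prop:block} over the $O(n^2)$ blocks shows that $\TV(S,\cB_N)$ is negligible.

Let $\widehat K$ be the output of a procedure. Permuting the constraints does not change $S$, so $\widehat K$ is a scope with probability at most $t\,\PP(\widehat K=K_t)$. In the last block $K_t=L_\ell$, and
\[
\PP(\widehat K=K_t)\le\negl+\E_A\E_{\bL}\E_Q\big[v_{\bL}\one[\widehat K=L_\ell]\big].
\]
Now $v_{\bL}\le M\,\one[(L_1,\dots,L_{\ell-1})\text{ is simple}]\prod_{i<\ell}w_{L_i}$. This bound does not involve $L_\ell$, and its $Q$-mean is at most $M$. Averaging first over $L_\ell$ shows that the last term is at most $Me^{-H}=e^{-\epsilon H/2}$. So $t\,\PP(\widehat K=K_t)$ is negligible. \qed

\section{Recovering the scopes}\label{sec:scopes}

\begin{theorem}\label{thm:scopes}
Assume (\ref{eq:A}) and $N\ge(1+\epsilon)N_*$. There is a procedure that w.h.p.\ outputs exactly the set $\{K_1,\dots,K_t\}$. Moreover, $\TV(S,\cB_N)\to1$.
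\end{theorem}

\begin{proof}
The procedure may thin its input, so let $N=(1+\epsilon)N_*$ and $\mu=N^2/(2d^k)=(1+\epsilon)^2H/h$. Choose constants $(1+\theta)/2<\theta'<\theta''<\theta$ with $(1+\epsilon)\varphi(\theta')>h$. The procedure outputs all $k$-sets $K$ with
\[
Y_K(S)\ge\theta'\mu .
\]

(1) \emph{W.h.p.\ only scopes are output.} Take $A=S$ and $j=t$ in Sec.~\ref{sec:coll}. W.h.p.\ the scopes are separated and $\cE$ holds. If $K$ is not a scope, then $d^{-a}\le1/2$, and Lemma~\ref{lem:tail} applies with $\nu=\mu(1+\theta)/2$. So the probability that $K$ is output and $\cE$ holds is at most $4e^{-c'H}$, for a constant $c'>0$. Choose $\delta$ with $g(\delta)<c'$. A union bound then covers the at most $te^{g(\delta)H}$ sets within distance $\delta k$ of a scope. For every other $K$ we may take $\nu=(1+o(1))\mu$, and the probability is at most $4e^{-(1+\epsilon)H}$. There are at most $e^H$ such sets.

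(2) \emph{W.h.p.\ every scope is output.} Let $S'$ be the $(1/4)$-thinning of $S$. Its expected size is at most $N_*/2$, so Proposition~\ref{prop:block} applies to it. Sum the proposition over all blocks except the first. This shows that $(K_1,S')$ is within negligible distance of $(K_1,S'')$, where $S''$ is the output of the first block applied to $A=\cB_{\Lambda N/4}$.

For this $A$, the variable $Y_{K_1}(A)$ is binomial with mean $(1+o(1))\Lambda^2\mu/16$. At negligible cost the block is simple and its tables have independent entries. The pairs colliding on $K_1$ then survive independently with probability $\theta s^2$. Two Chernoff bounds give
\begin{equation}\label{eq:lower}
\PP\big(Y_{K_1}(S')<\theta''\mu/16\big)=\negl .
\end{equation}

On the other hand, condition on the scopes and on $S$, and suppose $S$ satisfies $\cE$. Then $Y_{K_1}(S')$ is binomial with parameters $Y_{K_1}(S)$ and $1/16$. If $Y_{K_1}(S)<\theta'\mu$, it reaches $\theta''\mu/16$ with probability $e^{-\Omega(H)}$. Together with (\ref{eq:lower}) and Lemma~\ref{lem:matching}, this shows that $\PP(Y_{K_1}(S)<\theta'\mu)$ is negligible. A union bound over the $t$ scopes proves (2).

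Finally, the argument for (1) with $j=0$ shows that on input $\cB_N$ the procedure w.h.p.\ outputs nothing. Hence $\TV(S,\cB_N)\to1$.
\end{proof}

\section{Recovering the tables}\label{sec:tables}

Once the scopes are known, one can declare a tuple compatible when some solution uses it. This is Valiant's elimination rule \cite{valiant}.

\begin{theorem}\label{thm:tables}
Assume (\ref{eq:A}).
\begin{itemize}
\item[(a)] If $N\ge(1+\epsilon)q\ln(tq)$, then w.h.p.\ $R_j=\{\sigma|_{K_j}:\sigma\in S\}$ for all $j$. Hence the instance can be recovered from $S$, up to the order of its constraints.
\item[(b)] If $N\le(1-\epsilon)q\ln q$, then every procedure finds $R_1$ with probability $o(1)$, even if it is also given all scopes and all other tables.
\end{itemize}
\end{theorem}

The two bounds agree to leading order when $k\ln d/\ln n\to\infty$, in particular when $k=bn$.

\begin{proof}
Let $A$ be the $\rho$-thinning of the solution space of $C_2,\dots,C_t$, so that $S=\{\sigma\in A:\sigma|_{K_1}\in R_1\}$. A set \emph{misses} a tuple $z\in D^{K_1}$ if none of its points restricts to $z$.

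In (a) we may thin $S$ until $N=(1+\epsilon)q\ln(tq)$. For (b) we will show that $A$ misses many tuples. Raising $\rho$ and then deleting constraints only enlarges $A$, so in proving this we may assume $N\ge(1-\epsilon)q\ln q/\theta$. In both cases $d^k\le N\le n^3d^k$. Fix scopes satisfying Lemma~\ref{lem:gamma} with $\beta=1$, so that $d^k\Gamma=\negl$.

Put $\theta_\pm=\theta/(1\pm d^{-k/3})$. By a Chernoff bound we can couple the tables with tables $R_j^\pm$ having independent Bernoulli$(1/\theta_\pm)$ entries, so that w.h.p.\ $R_j^-\subseteq R_j\subseteq R_j^+$ for all $j$. With the same thinning coins, $A^-\subseteq A\subseteq A^+$. For $i\le t$ the ratio $\theta_\pm^i/\theta^i$ differs negligibly from $1$. So the expected number of points of $A^\pm$ restricting to $z$ is $\lambda+o(1)$, where $\lambda=N/q=O(n^2)$.

We claim that, uniformly over sets $Z$ of one or two tuples,
\begin{equation}\label{eq:miss}
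\PP(A^\pm\text{ misses every tuple in }Z)=(1+o(1))e^{-|Z|\lambda}.
\end{equation}
Apply (T2) to the events $\sigma\in A^\pm$ with $\sigma|_{K_1}\in Z$. Each has probability $O(N/d^n)=o(1/\lambda)$, which gives the lower bound. For the upper bound we show $\Delta=o(1)$. For a pair $\sigma\ne\tau$, let $U$ consist of $K_1$ and the variables on which the two points agree. They share at most $e(U)-1$ table entries, and they share no bit unless $e(U)\ge2$. So the pairs with $U\ne V$ contribute
\[
O(\lambda^2)\,\E_U\big[\theta^{e(U)};\ e(U)\ge2,\ U\ne V\ \big|\ U\supseteq K_1\big]=O(\lambda^2d^k\Gamma)=\negl .
\]
If $U=V$, then $\tau$ is determined by $\sigma$ and $Z$, and it differs from $\sigma$ at some variable $i$. Let $\deg_t(i)$ and $\deg_T(i)$ count the scopes containing $i$ among the first $t$ and the first $T$. Since $\rho\le\theta^{-(T-t)}$,
\[
\PP(\tau\in A^\pm\mid\sigma\in A^\pm)=O\big(\rho\theta^{-\deg_t(i)}\big)=O\big(\theta^{-\deg_T(i)}\big)=\negl
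\]
by Lemma~\ref{lem:gamma}. These pairs contribute $O(\lambda)\cdot\negl$. This proves (\ref{eq:miss}).

(a) The same estimate holds with any constraint in place of $C_1$. The probability that some tuple of some constraint is missed by the corresponding $A^-$ is at most $2td^ke^{-\lambda}=2\theta(tq)^{-\epsilon}\to0$. If none is missed, each table is the projection of $S$ on its scope. The scopes are found by Theorem~\ref{thm:scopes}, since $N/N_*\to\infty$.

(b) By (\ref{eq:miss}), the number of tuples missed by $A^+$ has mean at least $(1-o(1))q^\epsilon$, and its variance is of smaller order than its squared mean. So for some integer sequence $\omega\to\infty$, w.h.p.\ $A$ misses at least $\omega$ tuples. Let $Z_0$ consist of the first $\omega$ of them. Given the scopes, $Z_0$ is independent of $R_1$. Reveal the scopes, the other tables, $A$ and $R_1\setminus Z_0$. These determine $S$, and conditionally $R_1\cap Z_0$ is uniform among the subsets of $Z_0$ of a known size. That size is $0$ or $\omega$ with probability at most $p^\omega+(1-p)^\omega$. Otherwise there are at least $\omega$ equally likely choices for $R_1$.
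\end{proof}

\section{Phases of model d-k-CSP}\label{sec:phases}

Table~\ref{tab:phases} collects Theorems~\ref{thm:random}, \ref{thm:scopes} and \ref{thm:tables}. Its second column follows by substituting $N=d^{(1-r)n}$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Expected size of $S$ & For $k=bn$, $\rho=1$ & Recoverable from $S$ & $\lim\TV(S,\cB_N)$\\
\hline
$N\ge(1+\epsilon)q\ln(tq)$ & $0<r<1-b$ & the whole instance & $1$\\
\hline
$(1+\epsilon)N_*\le N\le(1-\epsilon)q\ln q$ & $1-b<r<1-b/2$ & all scopes, not the tables & $1$\\
\hline
$1\le N\le(1-\epsilon)N_*$ & $1-b/2<r<1$ & no scope & $0$\\
\hline
\end{tabular}
\caption{What the solutions reveal, under assumption (\ref{eq:A}).}\label{tab:phases}
\end{table}

Several consequences follow.
\begin{enumerate}
\item[(1)] Let $\rho=1$ and $t_*=(n\ln d-\ln N_*)/\ln\theta$. Theorem~\ref{thm:scopes} applies for $t\le t_*-1/2$, and Theorem~\ref{thm:random} applies for $t\ge t_*+1/2$ with $r\le1$. At most one integer lies between. Two further constraints therefore erase all evidence of the $\Theta(n\ln d)$ earlier ones.
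\item[(2)] In the last phase, every property that holds w.h.p.\ for $\cB_N$ holds w.h.p.\ for the solution space, however many solutions it involves. In the other two phases this is false. For $k=bn$ the boundary $1-b/2$ depends on neither $p$ nor $d$.
\item[(3)] For $k=o(n)$, the solution space determines the instance at every fixed $0<r<1$. The two transitions occur at $1-r\sim k/n$ and $1-r\sim k/(2n)$.
\item[(4)] The value $N_*$ does not depend on $t$. To leading order, a sample must be as large to detect $\Theta(n\ln d)$ constraints as to detect one, and that size already suffices to find every scope.
\end{enumerate}

\section{The special case $k=n$}\label{sec:special}

Let $k=n$ and $\rho=1$, and fix $0<r<1$. Distinct points now never collide. Both $S_j$ and $S_{j+1}$ are obtained from one set of expected size $\theta N$, the first by a $(1/\theta)$-thinning and the second by a constraint. By (T1) their laws differ by at most $4\theta N/d^n$. Hence
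\[
\TV(S,\cB_N)\le4t\theta^{1-t}\to0 .
\]
Suppose that $\ln d\le n$ and $1-b/2<r<1$. By Theorem~\ref{thm:random}, the models with $k=bn$ and with $k=n$, for the same $n,d,p,t$, then have asymptotically the same law of solution space.

The two models nevertheless differ in the number of table entries that must be read to find a solution. For $k=bn$ the whole instance has $td^{bn}$ entries. For $k=n$, consider an algorithm that reads at most $y=d^{(r-\epsilon)n}$ entries, where $\epsilon<r$. Give it all $t$ entries of each point that it examines. A new point is a solution with conditional probability at most $(q/(d^n-y))^t=(1+o(1))d^{-rn}$. Counting its output as one more point, the algorithm succeeds with probability $o(1)$.

So for $\max\{b,1-b/2\}<r<1$, two models with indistinguishable solution spaces differ exponentially in this measure of cost. The statement concerns table look-ups and gives no comparison of running times.

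\section{Conclusion}

Under assumption (\ref{eq:A}), the solution space of model d-k-CSP passes through three phases before it becomes empty. It first determines the instance, then the scopes but not the tables, and finally it is a completely random set. The last change is an all-or-nothing transition at the explicit size $N_*$. Beyond it, the wide distribution of solutions suggested in \cite{xgz} holds in total variation. The comparison with $k=n$ shows that the law of the solution space does not by itself determine the number of look-ups needed for search. The cases of constant $k$ and of $k\ln d<C_0\ln n$ remain open.

\end{document}
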